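\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\Var}{\operatorname{Var}}

\title{Which Priors on the Number of Steps\\ Let the Birth--Death Sampler Mix?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-dimensional binary regression is considered under a random step function prior, with the posterior computed by Coram's birth--death (reversible jump) sampler. Call a prior $\kappa$ on the number of steps regular if $\kappa(k+1)/\kappa(k)$ is at least inverse polynomial in $k$ and has limit superior less than one. For a regular prior and every data set, the relaxation time is shown to equal the depth of the deepest valley in the posterior distribution of the number of steps, up to a factor polynomial in the sample size and the inverse covariate spacing. It is polynomial on all data sets if and only if $(k-1)!\,\kappa(k)$ is log-concave up to a polynomial factor. Poisson priors qualify, and no heavier tail does. Under geometric and flat priors, an explicit periodic data set makes the sampler report a wrong estimate for exponentially many steps. Under a geometric prior, with data from a generic continuous regression function, a run of any prescribed subexponential length misses the posterior at infinitely many sample sizes. Nevertheless, for uniform covariates and any fixed prior of full support, a run from the empty partition whose length tends to infinity subexponentially is consistent in probability for every measurable regression function, including the constant $1/2$.
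\end{abstract}

\section{Introduction}

In binary regression one observes pairs $(x_i,y_i)$, $1\le i\le n$, with $y_i\in\{0,1\}$, and estimates $f(x)=P(Y=1\mid X=x)$. A Bayesian may model $f$ as a step function with an unknown number $K$ of steps. This requires a \emph{hierarchy prior} $\kappa$ on $K$. The posterior is then commonly explored by a Markov chain that adds and deletes split points.

Coram \cite{coram} developed this method on the unit interval. He proved that the chain is ergodic, and that the posterior is consistent when $\kappa$ has a Poisson-like tail. On heuristic and experimental grounds he tentatively preferred a geometric prior, and he left the choice unresolved. Coram and Lalley \cite{CL} later showed that consistency hardly restricts $\kappa$ at all. This paper shows that computation does restrict it, and finds the exact restriction.

\subsection{An Example}

Let $x_i=i/(n+1)$, and let the labels be ten ones, ten zeros, ten ones, and so on. Under the Geometric$(\frac12)$ prior the exact posterior detects the pattern. The sampler, started without split points, fails to detect it for $e^{cn}$ steps. Under a Poisson prior the same sampler relaxes in polynomial time, for these labels and for all others.

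The reason is visible in the prior. An unordered set of $j$ split points has prior density
\[
a_j=j!\,\kappa(j+1).
\]
If $K-1$ is Poisson, then $a_{j+1}/a_j$ is constant, so every split has the same price. If $K$ is geometric, then $a_{j+1}/a_j$ grows linearly, so every split makes all the others cheaper. Splits that are not worth making one at a time may then be worth making together.

\subsection{The Prior and the Sampler}

The prior $\Pi$ draws $K$ from $\kappa$, places $K-1$ independent uniform \emph{cuts} in $[0,1]$, and gives the resulting cells independent uniform heights. Let $A$ be the set of cuts. After the heights are integrated out, the likelihood is
\[
\rho(A)=\prod_{\text{cells }I}w(I),\qquad w(I)=\frac{n_1!\,n_0!}{(n_1+n_0+1)!},
\]
where $n_1$ and $n_0$ count the ones and zeros in $I$. The posterior law of $A$ is denoted by $\pi$.

Fix $\omega\in(0,1]$. From $A$, the \emph{sampler} $P$ proposes a set $B$ as follows.
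\begin{enumerate}
\item With probability $\omega/2$ it adds a uniform point.
\item With probability $\omega/2$ it deletes a uniformly chosen cut, if there is one.
\item Otherwise it uses some proposal that preserves the number of cuts and is symmetric with respect to Lebesgue measure.
\end{enumerate}
It accepts with probability $\min\{1,\kappa(|B|+1)\rho(B)/(\kappa(|A|+1)\rho(A))\}$. The chain is reversible with respect to $\pi$. The algorithm of \cite[Section 3.4]{coram} has this form, with $\omega\approx1/7$.

A \emph{run} $A_0,A_1,\dots$ starts at $A_0=\emptyset$, as it does there. The \emph{computed estimate} $\widehat f_T$ is the average, over $1\le t\le T$, of the step function with value $(n_1+1)/(n_1+n_0+2)$ on each cell of $A_t$.

\begin{definition}
The prior $\kappa$ is \emph{regular} if it is positive and there are $c_0>0$ and $\theta<1$ such that $\kappa(k+1)/\kappa(k)\ge(k+1)^{-c_0}$ for all $k$, and $\kappa(k+1)/\kappa(k)\le\theta$ for all large $k$.
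\end{definition}

Poisson, geometric and negative binomial priors are regular. So is $\kappa(k)\propto(k!)^{-\beta}$ for each $\beta>0$.

\subsection{Outline}

Section~\ref{s:lit} reviews earlier work. Section~\ref{s:relax} shows that, for a regular prior and arbitrary data, the posterior of $K$ determines the relaxation time up to a polynomial factor (Theorem~\ref{t:valley}). Section~\ref{s:priors} characterizes the regular priors for which the sampler is always fast (Theorem~\ref{t:char}). Section~\ref{s:example} proves the claims of the example (Theorem~\ref{t:wave}). Section~\ref{s:cons} treats random samples with uniform covariates. There, runs of growing subexponential length are consistent under every fixed positive prior (Theorem~\ref{t:cons}). Under a geometric prior and a generic continuous regression function, they nevertheless miss the posterior infinitely often (Theorem~\ref{t:generic}). Section~\ref{s:disc} discusses the results and their limits.

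\section{Literature}\label{s:lit}

\subsection{Theoretical Results}

Diaconis and Freedman \cite{DF} showed that dyadic step function priors are consistent except possibly at $f\equiv\frac12$, where a heavy-tailed hierarchy prior can fail. For the present prior, Coram \cite{coram} used the theorem of Barron, Schervish and Wasserman \cite{BSW} to prove consistency at every measurable $f$, provided that $\kappa$ is positive and $\kappa([k,\infty))\le e^{-\beta k\log k}$ for some $\beta>0$ and all large $k$. Coram and Lalley \cite{CL} removed the tail condition for $f\not\equiv\frac12$. Denison, Holmes, Mallick and Smith \cite{DHMS} recommend a flat prior on the dimension, relying on the marginal likelihood to penalize complexity. These consistency theorems all concern the exact posterior.

\subsection{Related Work on Markov Chains}

The sampler belongs to the families introduced by Geyer and M{\o}ller \cite{GM} and Green \cite{green}. Qin \cite{qin} derives geometric ergodicity of trans-dimensional chains from that of their within-model moves. Polynomial bounds are known for Bayesian variable selection \cite{YWJ} and for dyadic Bayesian CART \cite{KR}, under conditions on the signal and a strong complexity penalty that make the posterior concentrate on one model. Lower bounds for tree samplers \cite{KR,TRSY} come from the difficulty of building or rearranging a tree. Change-point posteriors can also be computed by recursions that use no Markov chain \cite{BH,fearnhead}, so the lower bounds below concern the algorithm and not the computational problem.

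Several ideas are borrowed. Encoding a path by a complementary configuration is due to Jerrum and Sinclair \cite{JS}. Morris and Sinclair \cite{MS} used paths that nearly preserve a linear constraint. Here the number of cuts is preserved by the classical mountain-climbing argument; see \cite{GPY}. Separating motion within and between levels follows the decomposition method \cite{MR}. The slow examples resemble first-order phase transitions, which are known to defeat tempering \cite{BR}. Slowly mixing chains are shown to solve other inference problems in \cite{LMRRW}. The category argument is in the spirit of Freedman \cite{freedman}.

\subsection{The Contributions of this Paper}

The upper bound proved here assumes nothing about the labels and does not require the posterior to concentrate. It is matched, up to a polynomial factor, on every data set. This leads to a necessary and sufficient condition on the prior, a kind of result that the works above do not provide. The obstruction it identifies comes from the hierarchy prior, and it is present for the usual default choices.

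\section{The Relaxation Time}\label{s:relax}

\subsection{Notation}

The covariates lie in $(0,1)$ and may be tied. Their distinct values, the \emph{sites}, divide $(0,1)$ into at most $n+1$ open \emph{gaps}. Let $\Delta$ be the length of the shortest gap. Null sets, such as those on which a cut falls on a site, are ignored. Then $\rho(A)$ depends only on which gaps meet $A$. Write $A+u$ and $A-u$ for the addition and deletion of a point, and $A+\xi$ for the addition of all coordinates of a vector $\xi$.

\emph{Level} $j$ consists of the sets of size $j$. Let $\sigma_j$ be Lebesgue measure on $\{v_1<\dots<v_j\}\subset[0,1]^j$, viewed as a measure on level $j$. It has mass $1/j!$. Put $\sigma=\sum_j\sigma_j$. By symmetry, for $\psi\ge0$,
\begin{align}
\int\sum_{u\in A}\psi(A-u,u)\,\sigma_{j+1}(dA)&=\iint \psi(A,u)\,du\,\sigma_j(dA),\label{e:mecke}\\
\iint \psi(A,B)\,\sigma_j(dA)\,\sigma_l(dB)&=\int\sum_{A\subset U,\ |A|=j}\psi(A,U\setminus A)\,\sigma_{j+l}(dU).\label{e:color}
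\end{align}
Define
\[
z_j=\int\rho\,d\sigma_j,\qquad Z=\sum_ja_jz_j,\qquad p_j=\frac{a_jz_j}{Z},\qquad F(A)=\frac{a_{|A|}\rho(A)}{Z}.
\]
Thus $\pi=F\sigma$, and $p_j$ is the posterior probability that $K=j+1$. The \emph{valley depth} is
\[
V=\sup_{i\le j\le l}\frac{\min(p_i,p_l)}{p_j}\ \ge1 .
\]
It equals one exactly when the posterior of $K$ is unimodal.

The Dirichlet form is $\cE(g)=\frac12\iint(g(B)-g(A))^2\,\pi(dA)P(A,dB)$. The relaxation time, or inverse spectral gap, is $\trel=\sup\Var_\pi(g)/\cE(g)$, over nonconstant $g\in L^2(\pi)$. By reversibility, $\cE\ge\sum_j\cE_j$, where
\begin{equation}\label{e:dir}
\cE_j(g)=\frac\omega2\iint F(A)\min\Big\{1,\frac{\kappa(j+2)\rho(A+u)}{\kappa(j+1)\rho(A)}\Big\}\big(g(A+u)-g(A)\big)^2\,du\,\sigma_j(dA).
\end{equation}
In Sections~\ref{s:relax} and~\ref{s:priors}, $\kappa$ is regular, and constants $C$ depend only on $\kappa$ and $\omega$.

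\subsection{Adding and Deleting Cuts}

The first lemma disposes of the high levels.

\begin{lemma}\label{l:tail}
One has $z_j<z_{j-1}$ for $j>n+2$. There is an integer $N$ with $n+2\le N\le Cn$ such that $p_j$ decreases for $j\ge N$ and, for all $g\in L^2(\pi)$,
\[
\int_{|A|>N}g^2\,d\pi\le C\int_{|A|=N}g^2\,d\pi+C\cE(g).
\]
\end{lemma}

\begin{proof}
Call $u\in A$ redundant if its gap contains another cut. At level $j$ at least $j-n-1$ cuts are redundant, and deleting one does not change $\rho$. By \eqref{e:mecke}, $(j-n-1)z_j\le z_{j-1}$.

Let $j$ be so large that $\theta_j=\kappa(j+1)/\kappa(j)\le\theta$, and put $G_j=\int_{|A|=j}g^2d\pi$. For redundant $u$ we have $F(A)=j\theta_jF(A-u)$, and the birth of $u$ is accepted with probability $\theta_j$. Use $g(A)^2\le(1+\eta)g(A-u)^2+(1+\eta^{-1})(g(A)-g(A-u))^2$ and sum over redundant $u$. Then \eqref{e:mecke} gives
\[
\frac{j-n-1}{j}\,G_j\le(1+\eta)\theta\,G_{j-1}+\frac{2(1+\eta^{-1})}{\omega}\,\cE_{j-1}(g).
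\]
Fix $\eta$ with $(1+\eta)\theta<1$, and let $N$ be a large multiple of $n$. For $j>N$ this reads $G_j\le\theta'G_{j-1}+C\cE_{j-1}(g)$, with a constant $\theta'<1$. Summing proves the inequality, and $g=1$ proves the monotonicity.
\end{proof}

Write $X\lesssim Y$ for $X\le(n/\Delta)^CY$. Since $n/\Delta\ge2$, this notation absorbs constants. It is used only for levels of order at most $N$, so it also absorbs fixed powers of the level.

Suppose that a cell $I$ with $m$ observations is split into cells $I'$, $I''$ with $m'$, $m''$ observations. Vandermonde's identity gives $w(I')w(I'')/w(I)\ge(m+1)/((m'+1)(m''+1))\ge1/n$. Hence, as noted in \cite[(23)]{CL},
\begin{equation}\label{e:split}
\rho(A+u)\ge\rho(A)/n .
\end{equation}
It follows that $F(A)\lesssim F(A+u)$, that $z_j\lesssim z_{j+1}$, and that every birth is accepted with probability $\gtrsim1$. No such bound holds for deaths.

For $d\le3$, put
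\[
\rho_d(A)=\int_{[0,1]^d}\rho(A+\xi)\,d\xi,\qquad Q_d(A)=\int_{[0,1]^d}\big(g(A+\xi)-g(A)\big)^2d\xi .
\]
Then, for every $\xi\in[0,1]^d$,
\begin{equation}\label{e:three}
\rho(A+\xi)\le\Delta^{-d}\rho_d(A),\qquad \int\rho_d\,d\sigma_r\lesssim z_{r+d},\qquad \int\rho\,Q_d\,d\sigma_r\lesssim\frac{Z}{a_r}\,\cE(g).
\end{equation}
The first bound holds because moving the coordinates of $\xi$ within their gaps does not change $\rho$. The second follows from \eqref{e:mecke}. For the third, add the $d$ points one at a time, apply Cauchy--Schwarz, and use $F(A)\lesssim F(A+u)$, \eqref{e:mecke} and \eqref{e:dir}.

\subsection{Exchanging Cuts}

Let $A$ and $B$ be disjoint, and rank the $m$ points of $U=A\cup B$ from left to right. An \emph{arc} is a cyclic interval $S$ of $\{1,\dots,m\}$, possibly empty or full. There are at most $m^2+2$ arcs. Let $(A_S,B_S)$ be obtained from $(A,B)$ by moving each point with rank in $S$ to the other set. For fixed $S$ this permutes the subsets of $U$. By \eqref{e:color}, it therefore preserves $\sigma\otimes\sigma$ on $\{|A|+|B|=m\}$.

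The points that move are those inside, or those outside, some interval whose endpoints are not sites. Call the gaps containing these endpoints the \emph{seams} of $S$. Let $\xi=(\xi_1,\xi_2)$ have one coordinate in each seam. Once both seams are cut, $\rho$ factors into a left, a middle and a right part, and the exchange only permutes these factors between the two sets. With \eqref{e:split}, this gives
\begin{equation}\label{e:swap}
\rho(A)\rho(B)\le n^4\rho(A+\xi)\rho(B+\xi)=n^4\rho(A_S+\xi)\rho(B_S+\xi).
\end{equation}
If $S$ is an initial segment, one seam and one added point suffice.

Put $\lambda=(2N+2)^{-c_0}$, and let $j_*$ maximize $z_r\lambda^r$ over $r\ge0$. By Lemma~\ref{l:tail}, $j_*\le N$. Regularity and the choice of $j_*$ give
\begin{equation}\label{e:star}
a_{r+1}\ge\lambda a_r\quad(r\le2N),\qquad z_r\le\lambda^{j_*-r}z_{j_*}\quad(r\ge0).
\end{equation}
Below $j_*$, an extra cut may increase $z_r$ exponentially. The next lemma shows that above $j_*$ it cannot.

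\begin{lemma}\label{l:exch}
\begin{enumerate}
\item[(a)] If $i\le r\le l\le N+2$, then $z_iz_l\lesssim z_{r+1}z_{i+l-r+1}$.
\item[(b)] If $j_*\le j\le N$, then $z_{j+1}\lesssim z_{j+2}\lesssim z_j$.
\item[(c)] If $i\le j\le j_*$, then $p_i\le p_{j_*}$ and $p_i\lesssim p_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $|A|=i$ and $|B|=l$. As $S$ runs through the initial segments, $|A_S|$ passes from $i$ to $l$ in steps of one, so it takes the value $r$. By \eqref{e:swap} with one seam and by \eqref{e:three},
\[
\rho(A)\rho(B)\lesssim\sum_{S\text{ initial}}\mathbf 1\{|A_S|=r\}\,\rho_1(A_S)\rho_1(B_S).
\]
Integrate, using the invariance of $\sigma\otimes\sigma$.

(b) The first inequality was noted after \eqref{e:split}. For $j=j_*$, the second follows from \eqref{e:star}. For $j>j_*$, apply (a) with $(i,r,l)=(j_*,j-1,j+2)$ to get $z_{j_*}z_{j+2}\lesssim z_jz_{j_*+4}\le\lambda^{-4}z_jz_{j_*}$.

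(c) The first claim follows from \eqref{e:star}. For $i<j$, apply (a) with $(i,j-1,j_*)$ to get $z_iz_{j_*}\lesssim z_jz_{i+j_*-j+2}\le\lambda^{j-i-2}z_jz_{j_*}$. Multiply by $a_i\le\lambda^{i-j}a_j$.
\end{proof}

\subsection{Routes}

A \emph{route} for $(A,B)$ is a sequence of distinct arcs $S_0,\dots,S_T$, from the empty arc to the full arc, in which consecutive arcs differ by one rank. The sets $A_{S_t}$ lead from $A$ to $B$. Their sizes are the \emph{levels of the route}.

\begin{lemma}\label{l:routes}
If $|A|\le|B|$, there is a route whose levels are all at least $|A|$. If $|A|=|B|=j$, there is a route whose levels lie in $\{j,j+1\}$.
\end{lemma}

\begin{proof}
Mark the points of $B$ with $+1$ and those of $A$ with $-1$. Then $|A_S|-|A|$ is the sum of the marks in $S$. Rotate the ranks so that they begin just after a minimum of the partial sums. The total is nonnegative, so the new partial sums $H_0=0,H_1,\dots,H_m$ are all nonnegative. The initial segments in this order form the first route.

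Now let $|A|=|B|\ge1$, so that $H_m=0$, and let $H$ be maximal at $e$. Form a graph on the pairs $(s,t)$ with $0\le s\le e\le t\le m$ and $H_s=H_t$. Join two pairs if each coordinate differs by exactly one. Let $u_s$ and $d_s$ count the neighbors of $s$ in $[0,e]$ at which $H$ is higher and lower. Define $u'_t$ and $d'_t$ likewise in $[e,m]$. The degree of $(s,t)$ is $u_su'_t+d_sd'_t$.

At an interior index the counts are $(1,1)$, $(2,0)$ or $(0,2)$. So the degree is even if both indices are interior. If exactly one is an endpoint, the common height is minimal or maximal. The other index then has counts $(2,0)$ or $(0,2)$, and the degree is again even. The remaining vertices, $(e,e)$ and $(0,m)$, have degree one. Being the only vertices of odd degree, they are connected.

Along a connecting path, the arcs $\{s+1,\dots,t\}$ go from empty to full and all have level $j$. Each edge changes two ranks, of which one raises the level and one lowers it. Make the raising change first, and erase any loops.
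\end{proof}

\begin{lemma}\label{l:flow}
Let $j,l\le N$ and $m=j+l$. Suppose that every pair of sizes $(j,l)$ has a route with levels in $R\subset\{0,\dots,m\}$. Then
\[
\iint\rho(A)\rho(B)\big(g(A)-g(B)\big)^2\sigma_j(dA)\,\sigma_l(dB)\ \lesssim\ Z\,\cE(g)\,\max_{r\in R}\frac{z_{m-r+2}}{a_r}.
\]
\end{lemma}

\begin{proof}
Fix $(A,B)$ and its route. For each $t$, independently, draw a pair $\xi^t$ of independent uniform points in the seams of $S_t$. Its density is at most $\Delta^{-2}$. Put $D_t=A_{S_t}+\xi^t$, and consider the sequence
\[
A,\ D_0,\ D_0\cup D_1,\ D_1,\ D_1\cup D_2,\ \dots,\ D_T,\ B .
\]
By Cauchy--Schwarz, $(g(A)-g(B))^2$ is at most $2T+2\lesssim1$ times the expected sum of the squared increments of $g$.

The first and last increments have mean squares at most $\Delta^{-2}Q_2(A)$ and $\Delta^{-2}Q_2(B)$. By \eqref{e:three} they contribute $\lesssim Z\cE(g)(z_l/a_j+z_j/a_l)$. This is within the claimed bound, because $j,l\in R$.

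Every other increment compares some $D_t$ with $D_t\cup D_{t\pm1}$. The larger set is obtained by adding $\xi^{t\pm1}$ and at most one point $u$ of $B_{S_t}$. Apply \eqref{e:swap} with $\xi=\xi^t$. Bound $\rho(B_{S_t}+\xi^t)$ by $\Delta^{-2}\rho_2(B_{S_t})$ if no point $u$ is added, and by $\Delta^{-3}\rho_3(B_{S_t}-u)$ otherwise. This shows that $\rho(A)\rho(B)$ times the mean squared increment is $\lesssim\Psi(A_{S_t},B_{S_t})$, where
\begin{multline*}
\Psi(A',B')=\iint\rho(A'+\xi)\Big\{\rho_2(B')\big(g(A'+\xi+\xi')-g(A'+\xi)\big)^2\\
+\sum_{u\in B'}\rho_3(B'-u)\big(g(A'+\xi+\xi'+u)-g(A'+\xi)\big)^2\Big\}\,d\xi\,d\xi'
\end{multline*}
and $\xi,\xi'$ range over $[0,1]^2$. The function $\Psi$ does not depend on the route or on the seams.

Enlarge the sum over the route to a sum over all arcs $S$ with $|A_S|\in R$, and integrate. By invariance of $\sigma\otimes\sigma$, the result is at most $(m^2+2)\sum_{r\in R}\iint\Psi\,d\sigma_r\,d\sigma_{m-r}$. Formula \eqref{e:mecke} turns the sum over $u$ into an integral over a free point, and it turns $A'+\xi$ into a set of level $r+2$. Therefore \eqref{e:three} gives
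\[
\iint\Psi\,d\sigma_r\,d\sigma_{m-r}\lesssim z_{m-r+2}\int\rho\,(Q_2+Q_3)\,d\sigma_{r+2}\lesssim z_{m-r+2}\,\frac{Z}{a_{r+2}}\,\cE(g).
\]
Finally, $a_r\lesssim a_{r+2}$.
\end{proof}

\subsection{The Main Bound}

\begin{thm}\label{t:valley}
Let $\kappa$ be regular. There is a constant $C=C(\kappa,\omega)$ such that, for every data set,
\[
V\ \le\ \trel\ \le\ (n/\Delta)^C\,V .
\]
\end{thm}

\begin{proof}
The indicator of $\{|A|\le j\}$ has Dirichlet form at most $\frac12\min(p_j,p_{j+1})$. Its variance is at least $\frac12\min\{\pi(|A|\le j),\pi(|A|>j)\}$. Hence $\trel\ge1$, and $\trel\ge\min(p_i,p_l)/p_j$ for $i\le j<l$. This proves the lower bound.

For the upper bound, let $g_j$ be the $\pi$-average of $g$ over level $j$.

First let $j\le j_*$. Apply Lemma~\ref{l:flow} with $l=j_*$ and $R=\{j,\dots,m\}$, as Lemma~\ref{l:routes} permits. By \eqref{e:star}, $z_{m-r+2}/a_r\le\lambda^{-2}z_{j_*}/a_j$ on $R$. Jensen's inequality in $B$ gives
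\begin{equation}\label{e:low}
\int_{|A|=j}(g-g_{j_*})^2\,d\pi\lesssim\cE(g)\qquad(j\le j_*).
\end{equation}

Next let $j_*<j\le N$. Apply Lemma~\ref{l:flow} with $l=j$ and $R=\{j,j+1\}$. By Lemma~\ref{l:exch}(b), the maximum there is $\lesssim z_j/a_j$. Together with \eqref{e:low}, this gives
\begin{equation}\label{e:within}
\int_{|A|=j}(g-g_j)^2\,d\pi\lesssim\cE(g)\qquad(j_*\le j\le N).
\end{equation}

For $j_*\le j<N$, insert a uniform birth to obtain
\[
p_j(g_j-g_{j+1})^2\le2\iint F(A)\Big\{\big(g(A)-g(A+u)\big)^2+\big(g(A+u)-g_{j+1}\big)^2\Big\}du\,\sigma_j(dA)\lesssim\cE(g).
\]
The first term is bounded by \eqref{e:three}. The second is bounded by $F(A)\lesssim F(A+u)$, \eqref{e:mecke} and \eqref{e:within}.

Let $e$ maximize $p_j$ over $j_*\le j\le N$. For $j$ in this range, every level $i$ between $j$ and $e$ has $p_j\le Vp_i$. Telescoping therefore gives $p_j(g_j-g_e)^2\lesssim V\cE(g)$. Combine this with \eqref{e:within}, and for $j<j_*$ with \eqref{e:low} and $p_j\le p_{j_*}$. The result is
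\[
\int_{|A|\le N}(g-g_e)^2\,d\pi\lesssim V\cE(g).
\]
Lemma~\ref{l:tail}, applied to $g-g_e$, extends this bound to the whole space. Thus $\Var_\pi(g)\lesssim V\cE(g)$.
\end{proof}

\begin{remark}
The proof uses only \eqref{e:split} and the fact that $\rho$ is a product of positive functions of the observations in each cell, equal to one on empty cells. If the constant $n$ in \eqref{e:split} is replaced by $B\ge1$, the theorem holds with $nB/\Delta$ in place of $n/\Delta$. One can take $B$ polynomial in $n$ whenever the marginal likelihood of each cell is within a polynomial factor of its maximized likelihood. This covers, for instance, multi-class labels with a fixed Dirichlet prior.
\end{remark}

\section{Which Priors Mix}\label{s:priors}

The next lemma shows that the data can reproduce the shape of the sequence $a_r$ in the posterior, with a prescribed exponential tilt. By regularity there is a constant $C_1$ with $(r+2)^{-c_0}\le a_{r+1}/a_r\le C_1(r+1)$ for all $r$.

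\begin{lemma}\label{l:realize}
Let $l\ge2$ and $(l+1)^{-c_0}\le s\le C_1l$. There are a data set with $n/\Delta\le l^C$ and a number $z>0$ such that
\[
l^{-C}z\le z_rs^r\le l^Cz\qquad(1\le r\le l).
\]
\end{lemma}

\begin{proof}
Let $b=\lceil C_2\log(l+2)\rceil$, with $C_2$ large, and put $\delta=(b+1)/(s2^b)$. Place sites at $\delta,2\delta,\dots,m\delta$, where $m=\lfloor1/\delta\rfloor-1>l$. Each of the first $l$ sites carries $b$ observations, all ones at odd sites and all zeros at even sites. Each remaining site carries a single one. Then $\Delta=\delta$ and $n/\Delta\le l^C$. Put $z=2^{-lb}$.

For a cell with counts $n_1,n_0$, let $W=2^{n_1+n_0}w$. A nonempty cell satisfies
\[
\frac1{n+1}\le W\le\exp\frac{(n_1-n_0)^2}{n_1+n_0}.
\]
The upper bound follows by maximizing the likelihood and bounding Kullback--Leibler divergence by $\chi^2$. Among the first $l$ sites, a single site thus has $W=2^b/(b+1)=1/(s\delta)$, and a cell of two or more sites has $W\le e^{b/3}$.

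For the lower bound, put one cut in each of the gaps following the sites $1,\dots,r-1$ and $l$. These sets have $\sigma_r$-measure $\delta^r$. So $z_rs^r\ge z\,s\delta/(n+1)^2$.

For the upper bound, put $\zeta=e^{s\delta}-1$, so that $s\delta\le\zeta\le s\delta e^{s\delta}$. In the sum $\sum_rz_rs^r=\int s^{|A|}\rho\,d\sigma$, each occupied interior gap contributes a factor $\zeta$. The two end gaps together contribute at most $e^3$. By \eqref{e:split}, forcing a cut after site $l$ decreases $\rho$ by a factor of at most $n$. Hence
\[
\sum_rz_rs^r\le e^3(n+\zeta)\,z\,\Xi_1\Xi_2 .
\]
Here $\Xi_1$ sums $\zeta^{\#\text{cells}-1}\prod W$ over interval partitions of the first $l$ sites, and $\Xi_2$ sums $\zeta^{\#\text{cells}-1}\prod w$ over interval partitions of the others.

A partition of the first kind is determined by its cells of two or more sites, each of which has at most $l^2$ possible positions. In a partition of the second kind, a cell of $t$ sites has $w=1/(t+1)$. Therefore, for $C_2$ large,
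\[
\zeta\,\Xi_1\le e^{ls\delta}\sum_{d\ge0}\big(l^2\zeta e^{b/3}\big)^d\le2e,\qquad \Xi_2\le\sum_{d\ge0}\big(\zeta\log(m+1)\big)^d\le2 .
\]
These bounds use $\frac13<\log2$ and $m\le C_1l2^b$. Since $1/\zeta\le2^b\le l^C$, the lemma follows.
\end{proof}

\begin{thm}\label{t:char}
Let $\kappa$ be regular, and let $a_j=j!\,\kappa(j+1)$. The following are equivalent.
\begin{enumerate}
\item[(i)] There is a constant $C$ such that $\trel\le(n/\Delta)^C$ for every data set, tied covariates being allowed.
\item[(ii)] There is a constant $C$ such that $a_{j-d}\,a_{j+d}\le(j+1)^Ca_j^2$ whenever $1\le d\le j$.
\end{enumerate}
Either condition implies that $\kappa(k)\le C^k/(k-1)!$ for some $C$.
\end{thm}

\begin{proof}
Assume (ii). By Theorem~\ref{t:valley}, it suffices to show that $\min(p_i,p_l)\lesssim p_j$ for $i\le j\le l$. For $j\le j_*$ this is Lemma~\ref{l:exch}(c), and for $j\ge N$ it is Lemma~\ref{l:tail}. Otherwise the same lemmas let us replace $i$ by $\max(i,j_*)$ and $l$ by $\min(l,N)$.

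Let $r$ minimize $p$ on $[i,l]$, and put $d=\min(r-i,l-r)$. Lemma~\ref{l:exch}(a,b) gives $z_{r-d}z_{r+d}\lesssim z_{r+1}^2\lesssim z_r^2$. One of $r\pm d$ is an endpoint of $[i,l]$, and the other has mass at least $p_r$. Hence (ii) gives
\[
\min(p_i,p_l)\,p_r\le p_{r-d}\,p_{r+d}\lesssim p_r^2\le p_jp_r .
\]

Assume (i). Given $1\le d\le j$, put $i=j-d$, $l=j+d$ and $s=(a_l/a_i)^{1/(2d)}$, so that $a_is^{-i}=a_ls^{-l}$. On the data set of Lemma~\ref{l:realize}, $p_r$ is proportional to $a_rs^{-r}$ for $1\le r\le l$, up to factors $l^{C}$. If $i=0$, use level $1$ in its place, which costs another such factor. Thus
\[
l^{C}\ge\trel\ge V\ge l^{-C}\frac{a_is^{-i}}{a_js^{-j}}=l^{-C}\frac{\sqrt{a_ia_l}}{a_j}.
\]
Since $l\le2j$, this is (ii).

Finally, put $b_m=\log(a_m/a_0)$. Condition (ii) with $d=j$ and the bound on $a_{r+1}/a_r$ give $b_m\le2b_{\lfloor m/2\rfloor}+C\log(m+2)$ for $m\ge2$. Iterating gives $b_m\le Cm$.
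\end{proof}

Condition (ii) holds if $K-1$ is Poisson, and also if $K$ is Poisson conditioned to be positive. It fails for every geometric prior, since then $a_0a_{2j}/a_j^2=\binom{2j}{j}$. For $\kappa(k)\propto(k!)^{-\beta}$ it holds exactly when $\beta\ge1$.

\begin{cor}\label{c:poisson}
Let $\kappa$ be regular and satisfy (ii), and let the covariates be independent and uniform. There is a constant $C$ such that almost surely, for all large $n$ and all labels, $n^C$ steps of the lazy sampler $(I+P)/2$ from $\emptyset$ give a law within $e^{-n}$ of $\pi$ in total variation.
\end{cor}

\begin{proof}
The probability that $\Delta<n^{-4}$ is at most $(n+1)n^{-3}$, which is summable. After $t$ steps the distance is at most $p_0^{-1/2}\exp(-t/(2\trel))$. Since $Z\le1$, we have $p_0\ge\kappa(1)2^{-n}/(n+1)$.
\end{proof}

\section{An Exponentially Slow Example}\label{s:example}

A long relaxation time could be caused by states that a run never visits. In the following example the run itself is trapped, and its estimate is wrong.

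Let $M_k=(k-1)!\,z_{k-1}$ be the marginal likelihood given $K=k$, so that $Z=\sum_k\kappa(k)M_k$. Under the prior, the lengths $t_1,\dots,t_k$ of the $k$ cells are uniform on the simplex. Dirichlet's integral gives
\begin{equation}\label{e:dirichlet}
\E\prod_{i=1}^kt_i^{-1/2}=\frac{\Gamma(k)\Gamma(1/2)^k}{\Gamma(k/2)}\le(Ck)^{k/2}.
\end{equation}

\begin{thm}\label{t:wave}
Fix $\alpha\in(0,1)$ and an integer $b\ge1$ with $\alpha2^b>eb(b+1)$. Let $b$ divide $n$, let $x_i=i/(n+1)$, and let the labels alternate in blocks of length $b$. There are $c,\epsilon>0$ such that the following hold for all large $n$ and every prior, possibly depending on $n$, with $\kappa(k)\ge\alpha^k/n$ for $k\le n$.
\begin{enumerate}
\item[(a)] The posterior probability that $K\le\epsilon n$ is at most $e^{-cn}$.
\item[(b)] With probability at least $1-e^{-cn}$, the run has $K\le\epsilon n$ throughout its first $e^{cn}$ steps.
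\item[(c)] On that event, $n^{-1}\sum_i|\widehat f_T(x_i)-\widehat f(x_i)|\ge c$ for all $T\le e^{cn}$, where $\widehat f$ is the exact posterior mean.
\end{enumerate}
\end{thm}

\begin{proof}
Put $q=n/b$. Placing one cut at each boundary between blocks gives
\[
2^nZ\ge2^n\kappa(q)\frac{(q-1)!}{(n+1)^{q-1}}(b+1)^{-q}\ge\frac1{en}\Big(\frac{\alpha2^b}{eb(b+1)}\Big)^q\ge e^{c_1n}
\]
for some $c_1>0$ and all large $n$.

Every cell has $|n_1-n_0|\le b$, and a cell of length $t$ has $n_1+n_0+1\ge nt$. Stirling's formula gives $2^{n_1+n_0}w\le C_b(nt)^{-1/2}$. By \eqref{e:dirichlet}, for $\epsilon$ small,
\begin{equation}\label{e:occam}
2^nM_k\le(C_b'k/n)^{k/2}\le e^{-k}\qquad(k\le\epsilon n).
\end{equation}
This proves (a).

Let $k=\lfloor\epsilon n\rfloor$. The point mass at $\emptyset$ is at most $\pi/p_0$, and so by stationarity is the law of every $A_t$. Since $2^nM_1\ge1/(n+1)$, the probability that $K=k$ at a given time is at most $p_{k-1}/p_0\le n(n+1)e^{-k}/\alpha$. The run cannot pass $k$ without visiting it, so a union bound proves (b).

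Let $\widehat q_i$ be the probability that $\widehat f$ assigns to the label $y_i$ at $x_i$, and let $L$ be the likelihood of a step function. By Jensen's inequality, $\sum_i\log\widehat q_i$ is at least the posterior mean of $\log L$. That mean is at least $\log Z$, because relative entropy is nonnegative. So the average of the $\widehat q_i$ is at least $e^{c_1}/2\ge\frac12+c_1/2$.

On a cell, however, $(n_1+1)/(n_1+n_0+2)$ is within $b/(2(n_1+n_0))$ of $\frac12$. On the event in (b), the average of $|\widehat f_T(x_i)-\frac12|$ is therefore at most $\epsilon b/2$. Taking $\epsilon\le c_1/(2b)$ proves (c).
\end{proof}

\begin{remark}
The values $\alpha=\frac12$ and $b=10$ cover the Geometric$(\frac12)$ prior, the prior $1/(k(k+1))$ suggested in \cite[Section 6.4]{coram}, and the flat prior on $\{1,\dots,n\}$. The proof applies to any chain that preserves $\pi$ and changes $K$ by at most one per step, however its proposals are chosen.
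\end{remark}

\begin{remark}
For a geometric prior, tempering the likelihood $\rho$ does not help. Let $\pi_\beta$ have density proportional to $a_{|A|}\rho^\beta$, where $0\le\beta\le1$, and let $k=\lfloor\epsilon n\rfloor$. Jensen's inequality and \eqref{e:occam} give $\pi_\beta(K=k)\le(n+1)\kappa(k)/\kappa(1)$, which is exponentially small uniformly in $\beta$. The event $\{K\le k\}$ has probability near one under $\pi_0$ and near zero under $\pi_1$. Suppose that a reversible simulated tempering chain built from the sampler gives stationary weight at least $v$ to each of $\beta=0$ and $\beta=1$. The indicator of this event shows that its relaxation time is at least $ve^{cn}$.
\end{remark}

\section{Consistency}\label{s:cons}

From now on $\kappa$ is fixed and positive, but it need not be regular. The covariates are independent and uniform, and the labels are drawn with regression function $f_n$. Two cases are treated together.
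\begin{enumerate}
\item[(I)] $f_n=f_0$, an arbitrary measurable function into $[0,1]$.
\item[(II)] $f_n(x)=f_0(x)+\tau\sin(2\pi q_nx)$ with $q_n=\lfloor n/b\rfloor$. Here $\tau,b>0$ are fixed, and $f_0$ is Lipschitz with values in $[2\tau,1-2\tau]$.
\end{enumerate}
Three lemmas show that in both cases the run settles near $f_0$ and stays there. Constants may now depend on $f_0$, $\tau$ and $b$. In case (II), integration by parts gives
\begin{equation}\label{e:parts}
\Big|\int(f_n-f_0)\,\varphi\Big|\le\frac Cn\times(\text{total variation of }\varphi).
\end{equation}
Let $L(h)$ be the likelihood of a function $h$, and let $\Pi_k$ be the prior given $K=k$. Write $h(x,1)=h(x)$ and $h(x,0)=1-h(x)$.

\begin{lemma}\label{l:static}
For every sufficiently small $\delta>0$ there are $\epsilon,c>0$ with the following property. Put $k_n=\lfloor\epsilon n\rfloor$ and
\[
\mathcal B=\{K=k_n\}\cup\{K\le k_n,\ \|h-f_0\|_1>\delta\}.
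\]
With probability tending to one,
\[
\int_{K\le k_n}L\,d\Pi\le2nL(f_0),\qquad \int_{\mathcal B}L\,d\Pi\le e^{-cn}L(f_0).
\]
\end{lemma}

\begin{proof}
Call $h$ \emph{near} if $\|h-f_0\|_1\le\delta$, and \emph{far} otherwise.

Given $k$ cells with lengths $t_i$ and heights $s_i$, we have $\|h-f_0\|_1\ge\sum t_i|s_i-\bar f_i|$, where $\bar f_i$ is the cell average of $f_0$. For uniform $s$, $\E e^{-x|s-\bar f_i|}\le\min(1,2/x)\le(2/x)^{1/2}$. Take $x=kt_i/\delta$. Markov's inequality and \eqref{e:dirichlet} give
\[
\Pi_k(\text{near})\le e^k\,\E\prod_i\Big(\frac{2\delta}{kt_i}\Big)^{1/2}\le(C\delta)^{k/2}.
\]
For fixed $h$ with $k$ steps, $\E[L(h)/L(f_0)]\le1$ in case (I). In case (II), by \eqref{e:parts},
\[
\E\frac{L(h)}{L(f_0)}=\Big(1+\int\frac{(f_n-f_0)(h-f_0)}{f_0(1-f_0)}\Big)^n\le e^{Ck}.
\]
So for small $\delta$, the quantity $U_k=\int_{\text{near}}L\,d\Pi_k/L(f_0)$ has mean at most $e^{-k}$. With probability at least $1-2/n$, both $\sum_k\kappa(k)U_k\le n$ and $U_{k_n}\le ne^{-k_n}$.

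It now suffices to show that, with probability tending to one, $L(h)\le e^{-\delta^2n/4}L(f_0)$ for all far $h$ with at most $k_n$ steps. We use brackets as in \cite{BSW} and \cite[Chapter 5]{coram}. Put $\eta=(\delta^2/8)^2$, and divide $[0,1]$ into $\lceil2k_n/\eta\rceil$ equal intervals. Let $u(x,y)=1$ on the intervals that contain a cut of $h$. Elsewhere let $u(x,y)$ be $h(x,y)$ rounded up to a multiple of $\eta/4$.

Then $h\le u\le2$ and $\sum_y\int(u-h)\,dx\le\eta$. Each $u(\cdot,y)$ has at most $2k_n$ jumps, and at most $e^{C(\eta)k_n}$ functions $u$ arise. The Hellinger affinity of the Bernoulli laws with means $s,s'$ is at most $1-(s-s')^2/2$. So if $h$ is far, then, using \eqref{e:parts} in case (II),
\[
\E\sqrt{\frac{u(X,Y)}{f_0(X,Y)}}\le\sum_y\int\sqrt{uf_0}\,dx+C\epsilon\le1-\frac{\delta^2}2+\sqrt\eta+C\epsilon\le1-\frac{\delta^2}4
\]
for small $\epsilon$. By Markov's inequality, $\prod_iu(X_i,Y_i)$ exceeds $e^{-\delta^2n/4}L(f_0)$ with probability at most $e^{-\delta^2n/8}$. A union bound finishes the proof once $C(\eta)\epsilon<\delta^2/16$.
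\end{proof}

The barrier at $K=k_n$ does not by itself confine the run, because the empty partition may have a much lower likelihood than the barrier does. The next lemma shows that the run makes up this deficit while it still has few cuts.

\begin{lemma}\label{l:climb}
For every $\eta>0$ there is a constant $t_0$ such that, with probability at least $1-\eta-o(1)$, the run visits $\mathcal G=\{A:\rho(A)\ge e^{-\eta n}L(f_0)\}$ by time $t_0$.
\end{lemma}

\begin{proof}
Let $H$ be the binary entropy function, let $f_A$ be $f_0$ averaged over the cells of $A$, and put $\Lambda(A)=\int H(f_A)-\int H(f_0)\in[0,\log2]$. Uniformly over intervals $I$, the counts satisfy $n_1/n\to\int_If_0$ and $n_0/n\to\int_I(1-f_0)$ in probability. This follows from the Dvoretzky--Kiefer--Wolfowitz inequality and \eqref{e:parts}. Also $n^{-1}\log L(f_0)\to-\int H(f_0)$, and $w(I)$ is within a factor $n+1$ of the maximized likelihood of $I$. So for each fixed $t_0$,
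\begin{equation}\label{e:lln}
\sup_{|A|\le t_0}\Big|\frac1n\log\frac{\rho(A)}{L(f_0)}+\Lambda(A)\Big|\to0\quad\text{in probability.}
\end{equation}

We claim that there is a $\gamma>0$ such that, for every finite $A$ with $\Lambda(A)>\eta/2$, the set of $u$ with $\Lambda(A+u)\le\Lambda(A)-\gamma$ has measure at least $\gamma$.

By uniform continuity of $H$, such an $A$ has $\|f_0-f_A\|_1\ge\eta'$, for some $\eta'=\eta'(\eta)>0$. Approximating $f_0$ in $L^1$ by a continuous function shows that cells shorter than some $d>0$, independent of $A$, contribute at most $\eta'/2$ to this norm. So some cell $I$ has $|I|\ge d$ and $\int_I|f_0-\bar f_I|\ge d\eta'/2$, where $\bar f_I$ is the average of $f_0$ over $I$.

Put $\Phi_I(u)=\int_{\inf I}^u(f_0-\bar f_I)$. The intervals with the two stated properties form a compact set, on which $\max_I|\Phi_I|$ is continuous and positive. It is therefore at least some $2\gamma_0>0$. Since $\Phi_I$ is $1$-Lipschitz and vanishes at the ends of $I$, we have $|\Phi_I|\ge\gamma_0$ on a subinterval of length $2\gamma_0$. Pinsker's inequality gives $\Lambda(A)-\Lambda(A+u)\ge2\Phi_I(u)^2$. This proves the claim.

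Now fix $t_0$ and use \eqref{e:lln}. With probability tending to one, during the first $t_0$ steps every proposal that lowers $\Lambda$ by at least $\gamma$ is accepted, and no proposal that raises it by more than $1/t_0$ is accepted. There can then be at most $2/\gamma$ proposals of the first kind. While $\Lambda>\eta/2$, each step makes such a proposal with conditional probability at least $\omega\gamma/2$.

Choose $t_0$ so that a Binomial$(t_0,\omega\gamma/2)$ variable exceeds $2/\gamma$ with probability at least $1-\eta$. With probability at least $1-\eta-o(1)$, the run then reaches a state with $\Lambda\le\eta/2$ by time $t_0$, and by \eqref{e:lln} this state lies in $\mathcal G$.
\end{proof}

Let $h_t$ be the step function obtained by drawing the heights from their posterior law given $A_t$.

\begin{lemma}\label{l:stay}
Let $\delta$, $c$ and $k_n$ be as in Lemma~\ref{l:static}, let $0<\eta<c/2$, and let $t_0$ be as in Lemma~\ref{l:climb}. Suppose that $\log T_n=o(n)$. With probability at least $1-\eta-o(1)$, the run has $K<k_n$ at all times $t\le T_n$, and $\|h_t-f_0\|_1\le\delta$ for $t_0\le t\le T_n$.
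\end{lemma}

\begin{proof}
Condition on data satisfying the bounds of Lemma~\ref{l:static}. The birth proposal sends $\sigma_j$ to $(j+1)\sigma_{j+1}$, the death proposal sends $\sigma_{j+1}$ to $\sigma_j/(j+1)$, and the third proposal preserves $\sigma_j$. The kernel $P$ is at most the proposal kernel plus the identity. Hence, for $t\le t_0$, the law of $A_t$ is at most $C\sigma$, with $C$ depending on $t_0$ but not on $n$ or the data.

On $\mathcal G\cap\{|A|\le t_0\}$ we have $F\ge e^{-\eta n}L(f_0)/(CZ)$. So the law of $A_t$, restricted to $\mathcal G$, is at most $Ce^{\eta n}(Z/L(f_0))\,\pi$. By stationarity, for every $s\ge t$,
\[
\mathbb P(A_t\in\mathcal G,\ h_s\in\mathcal B\mid\text{data})\le\frac{Ce^{\eta n}}{L(f_0)}\int_{\mathcal B}L\,d\Pi\le Ce^{-cn/2}.
\]
The sum over $t\le t_0$ and $s\le T_n$ tends to zero. By Lemma~\ref{l:climb}, with the stated probability the run avoids $\mathcal B$ from time $t_0$ to time $T_n$. Up to time $t_0$ it has $K\le t_0+1<k_n$, and it cannot pass $k_n$ without entering $\mathcal B$.
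\end{proof}

The two remaining theorems can now be proved.

\begin{thm}\label{t:cons}
Let $\kappa$ be any fixed prior that charges every positive integer. Let the covariates be independent and uniform, and let the regression function $f_0:[0,1]\to[0,1]$ be measurable. If $T_n\to\infty$ and $\log T_n=o(n)$, then the run from $\emptyset$ satisfies
\[
\|h_{T_n}-f_0\|_1\to0\quad\text{and}\quad\|\widehat f_{T_n}-f_0\|_1\to0\qquad\text{in probability.}
\]
\end{thm}

\begin{proof}
By Lemma~\ref{l:stay} in case (I), $\E\|h_t-f_0\|_1\le\delta+\eta+o(1)$, uniformly for $t_0\le t\le T_n$. The estimate $\widehat f_{T_n}$ averages the conditional means of the $h_t$. Jensen's inequality therefore gives $\E\|\widehat f_{T_n}-f_0\|_1\le\delta+\eta+t_0/T_n+o(1)$. Both $\delta$ and $\eta$ can be taken arbitrarily small.
\end{proof}

\begin{thm}\label{t:generic}
Suppose that $\kappa(k)\ge\alpha^k$ for some $\alpha>0$ and all $k$, as holds for a geometric prior. Let the covariates be independent and uniform, and fix run lengths with $\log T_n=o(n)$. For all $f$ in a dense $G_\delta$ subset of the continuous functions $[0,1]\to[0,1]$, with the uniform norm,
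\[
\limsup_{n\to\infty}\ \E_f\big\|P^{T_n}(\emptyset,\cdot)-\pi\big\|_{\mathrm{TV}}=1 .
\]
\end{thm}

\begin{proof}
Let $d_n(f)$ denote the expectation. For fixed $n$ it is continuous in $f$, because the law of the data is continuous in total variation. So the sets
\[
\mathcal O_m=\{f: d_n(f)>1-1/m\text{ for some }n\ge m\}
\]
are open. By Baire's theorem it suffices to show that they are dense. Lipschitz functions with values in $(0,1)$ are dense, and $\tau$ may be arbitrarily small. It is therefore enough to show that, given $f_0$ and $\tau$ as in case (II), some $b$ gives $d_n(f_n)\to1$.

Write $q=q_n$. For small $\beta,\gamma>0$, let $\mathcal H$ consist of the step functions with $2q$ steps whose $i$th cut is within $\gamma/q$ of $i/(2q)$ and whose $i$th height is within $\gamma$ of $f_0(i/(2q))+(-1)^{i-1}\beta$. Then
\[
\Pi(\mathcal H)\ge\alpha^{2q}(2q-1)!\,(2\gamma/q)^{2q-1}(2\gamma)^{2q}\ge e^{-C(\alpha,\gamma)q}.
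\]
For $h\in\mathcal H$, the difference $h-f_0$ equals $\beta\operatorname{sign}(\sin2\pi qx)+O(\gamma+1/q)$ outside a set of measure at most $2\gamma$. Taylor's formula gives
\[
\E\log\frac{h(X,Y)}{f_0(X,Y)}\ge\int\frac{(f_n-f_0)(h-f_0)}{f_0(1-f_0)}-C\|h-f_0\|_\infty^2\ge2\tau\beta-C(\beta^2+\gamma+1/q),
\]
where $C$ does not depend on $b$. Choose $\beta$, and then $\gamma$, so that this is at least $\tau\beta$ for large $q$. Then choose $b$ so that $C(\alpha,\gamma)/b\le\tau\beta/4$.

By Jensen's inequality, $\log(Z/L(f_0))$ is at least $\log\Pi(\mathcal H)$ plus the $\Pi$-average of $\log(L(h)/L(f_0))$ over $\mathcal H$. That average is a sum of $n$ independent bounded terms, each with mean at least $\tau\beta$. So $Z\ge e^{\tau\beta n/2}L(f_0)$ with probability tending to one.

Lemma~\ref{l:static} now gives $\pi(K\le k_n)\to0$ in probability. Lemma~\ref{l:stay}, with $\eta$ arbitrarily small, shows that the run has $K<k_n$ at time $T_n$ with probability tending to one. Hence $d_n(f_n)\to1$.
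\end{proof}

\section{Discussion}\label{s:disc}

\subsection{Poisson and Geometric Priors}

After \cite{CL}, the tail condition in Coram's consistency theorem appeared to be mostly a product of its proof. Theorem~\ref{t:char} gives it a second meaning: every regular prior for which the sampler is always fast satisfies it. For these priors, Corollary~\ref{c:poisson} and Coram's theorem together give a procedure that runs in polynomial time, samples its posterior accurately, and is consistent.

Coram also proposed a compromise, geometric up to a point $k_0$ and Poisson afterwards. For fixed $k_0$ this prior is within a bounded factor of a Poisson prior. It therefore satisfies condition (ii), with a constant depending on $k_0$.

\subsection{Theory versus Practice}

It is remarked in \cite[Section 6.3]{coram} that a practical run would not notice a change in the far tail of the prior. Theorem~\ref{t:cons} makes a version of this precise. The consistency of a subexponential run does not depend on the tail, and $f_0\equiv\frac12$ is no exception for it. The same barrier at $K\approx\epsilon n$ underlies Theorem~\ref{t:generic}. It keeps the run away from overfitted partitions, and it also keeps the run away from fine partitions that the data support. So an accurate estimate of $f$ is not evidence that the chain has reached the posterior.

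\subsection{Limitations}

The exponent in Theorem~\ref{t:valley} has not been optimized. The necessity half of Theorem~\ref{t:char} uses tied covariates, although Theorems~\ref{t:wave} and~\ref{t:generic} do not. Theorem~\ref{t:generic} gives failure along a subsequence of sample sizes, for functions that are generic in the sense of category. Theorem~\ref{t:cons} gives no rate, and it says nothing about the exact posterior at $f_0\equiv\frac12$. The heights are integrated out throughout. Finally, the exchange argument relies on two cuts separating an interval from its complement, so it does not extend to the Voronoi priors of \cite[Chapter 7]{coram}.

\end{document}
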